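\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[noend,ruled]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\Rand}{\mathsf{Rand}}
\newcommand{\astr}{a_{\mathrm{str}}}
\newcommand{\aseq}{a_{\mathrm{seq}}}
\newcommand{\asemi}{a_{\mathrm{semi}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}[section]

\title{On Prediction Errors as Random Bits in Learning-Augmented Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benomar and Perchet observed that a deterministic ski-rental algorithm can beat the ratio $2$ with one prediction that is only known to be correct half of the time. Such a prediction may carry no information, but then it is a random bit. We ask whether many such predictions can replace randomization altogether. The answer depends on how their errors may be correlated, and we determine it exactly in four nested models. As the number of predictions grows, the optimal ratio tends to $e/(e-1)\approx1.582$ if each prediction is at least as accurate as a coin given all the others. It tends to about $1.592$ if this holds given the earlier ones, and to about $1.611$ if an adversary may correct fair coins after seeing them all. Under arbitrary correlation it stays at $(5+\sqrt5)/4\approx1.809$. In the first three models we find the optimal ratio at every Pareto-optimal level of consistency and robustness, and the exact price of adding smoothness. The first result extends to general online problems, including line search.
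\end{abstract}

\section{Introduction}

There are two standard ways to improve on the competitive ratio of a deterministic online algorithm. One is to give it random bits. The other is to give it predictions about the input \cite{LV,PSK}, and to ask that it be consistent when they are exact, robust when they are arbitrary, and smooth in between. These are usually treated as separate resources. This paper studies how far the errors of the predictions can supply the random bits.

\paragraph{Consistency and robustness.}
Our main example is continuous ski-rental with purchase price $1$. If the season has length $x>0$, buying at time $t$ costs
\[
c(t,x)=x \ \text{ if } x<t,\qquad c(t,x)=1+t \ \text{ if } x\ge t,
\]
and the offline optimum is $\min(x,1)$. The season is \emph{short} if $x<1$ and \emph{long} otherwise. Without predictions, the best ratio is $2$ for deterministic algorithms and $e/(e-1)$ for randomized ones \cite{KMRS,KMMO}.

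A deterministic learning-augmented algorithm maps predictions $y=(y_1,\dots,y_n)$ of $x$ to a buying time. Its consistency is its worst ratio when every $y_i$ equals $x$, and its robustness is its worst ratio over all $x$ and $y$. The Pareto-optimal pairs are $(1+\lambda,1+1/\lambda)$ \cite{PSK,WZ}.

\paragraph{Prediction errors as random bits.}
Benomar and Perchet \cite{BP25} study a single prediction that falls on the same side of $1$ as $x$ with probability at least $Q$. For $Q=1/2$ they obtain the expected ratio $(5+\sqrt5)/4<2$, and they explain that the prediction then acts as a coin. This suggests our question.
\begin{quote}
\emph{Given many predictions, each only known to be no worse than a coin, can a deterministic algorithm match the best randomized one?}
\end{quote}
It cannot do better, since the predictions might be independent fair coins. Nor can it rely on a randomness extractor alone, since they might be exact. The difficult cases lie in between, because correcting a prediction can hurt: in a short season, it may postpone a purchase to the last moment.

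Let $z_i=\ind_{y_i\ge1}$. Set $w_i=1$ if $z_i=\ind_{x\ge1}$, and $w_i=0$ otherwise. The assumption of \cite{BP25} has four natural extensions to $n$ predictions.

\begin{definition}[Prediction models]\label{def:models}
The predictions are
\begin{itemize}
\item \emph{strong} if $\Pr(w_i=1\mid (w_j)_{j\ne i})\ge1/2$ for all $i$;
\item \emph{sequential} if $\Pr(w_i=1\mid w_1,\dots,w_{i-1})\ge1/2$ for all $i$;
\item \emph{semi-random} if $w$ can be coupled with a uniform $u\in\{0,1\}^n$ so that $w\ge u$ coordinatewise;
\item \emph{marginal} if $\Pr(w_i=1)\ge1/2$ for all $i$.
\end{itemize}
The \emph{average ratio} of an algorithm in a model is the supremum of $\E_y[\ALG(x,y)]/\min(x,1)$ over all $x$ and all laws of $y$ that the model allows for this $x$.
\end{definition}

Independent predictors with unknown accuracies of at least $1/2$ are strong. The sequential model describes a daily forecast whose errors depend on its history. Each model is contained in the next. For the second inclusion, take independent $U_i$ uniform on $[0,1]$, set $u_i=\ind_{U_i\le1/2}$, and set $w_i=1$ when $U_i\le\Pr(w_i=1\mid w_1,\dots,w_{i-1})$. The other two inclusions follow by averaging. Every model contains the \emph{fair} law, where $w$ is uniform, and the \emph{perfect} law, where $w=(1,\dots,1)$.

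Throughout, $\lambda\in[0,1)$ is fixed. We write $R_n^{\mathrm{str}},R_n^{\mathrm{seq}},R_n^{\mathrm{semi}},R_n^{\mathrm{mar}}$ for the infimum of the average ratio over deterministic algorithms with robustness at most $1+1/\lambda$. The value $\lambda=0$ means that robustness is unconstrained.

\subsection{Contributions}

We start with strong predictions, for any online minimization problem whose instances form two classes. We give a formula for the limiting optimal ratio (Theorem \ref{thm:strong}). It shows that randomization can be replaced without loss in \emph{ski-rental}, and also in \emph{line search} with predicted directions.

Our main results concern ski-rental with sequential and semi-random predictions. For every $\lambda$, we prove a lower bound valid for all $n$ and match it within $O(\log n/n)$ (Theorems \ref{thm:seq} and \ref{thm:semi}). For $\lambda>0$ and large $n$, the matching algorithms have Pareto-optimal consistency and robustness. In both models, no number of predictions recovers the full benefit of randomization (Proposition \ref{prop:strict}). For $\lambda=0$, the limits are
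\[
\underbrace{\tfrac{e}{e-1}\approx1.582}_{\text{strong}}
\;<\;\underbrace{1+\aseq\approx1.592}_{\text{sequential}}
\;<\;\underbrace{1+\asemi\approx1.611}_{\text{semi-random}}
\;<\;\underbrace{\tfrac{5+\sqrt5}{4}\approx1.809}_{\text{marginal}}.
\]
The last value is the bound of \cite{BP25}. To our knowledge, it was the best deterministic guarantee available in all four models.

Lastly, we turn to the tradeoff between smoothness and average cost, which \cite{BP25} exhibits for one family of algorithms. We determine it exactly over all deterministic Pareto-optimal algorithms (Theorem \ref{thm:smooth}). Any finite smoothness factor forces an average ratio of at least $9/5$, so smoothness forfeits most of the gain.

\subsection{Related work}

\paragraph{Stochastic predictions.}
The one-prediction assumption comes from \cite{BP23,BP25}. Other models include independently corrupted predictions \cite{GPSS}, advice mixed into the random bits of an algorithm \cite{EGPS}, and predictions with a stated confidence \cite{SHC,YK}. Cardas, Perotin and Simon \cite{CPS} find the optimal deterministic and randomized ratios for ski-rental with a signal that is uniform on $[0,x]$. That signal has a known, informative law, while our predictions need not be informative. Ski-rental with several worst-case predictions was studied in \cite{GP}. Limits on the smoothness of Pareto-optimal algorithms are known for one-way trading \cite{ADEL} and one-max search \cite{BCPA}.

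\paragraph{Derandomizing online algorithms.}
Borodin, Karavasilis and Zhang \cite{BKZ} simulate barely random algorithms with a bit extracted from a random arrival order. Karisani et al.\ \cite{KDB} use arrival times for a similar purpose in a secretary problem. There the source is random by assumption, whereas an adversary chooses the law of ours.

\paragraph{Imperfect randomness.}
Our sequential and strong models are one-sided versions of Santha--Vazirani sources \cite{SV} and of their strong variant (see \cite{GaP}). Induction on the first bit is the standard way to prove lower bounds for such sources \cite{SV,BEG}; our contribution there is the invariant in Lemma \ref{lem:invariant}. Counting modulo an integer is the extractor of Kamp and Zuckerman \cite{KZ}, and an argument that either learns a distribution or extracts from it appears in \cite{CGR}. Adversaries that make only helpful changes go back to Blum and Spencer \cite{BS}, and they can make inference strictly harder \cite{MPW}. Our block construction adapts the tribes function of Ben-Or and Linial \cite{BL}.

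\section{Derandomization with Strong Predictions}

Consider an online minimization problem whose instances are split into classes $0$ and $1$. Each bit $z_i$ predicts the class, and Definition \ref{def:models} applies with $w_i$ indicating whether $z_i$ is correct. Let $\mathcal D$ be a set of deterministic algorithms, each with a finite competitive ratio. A learning-augmented algorithm reads $z$ and runs a member of $\mathcal D$.

Let $D_v$ be the infimum over $\mathcal D$ of the competitive ratio on class $v$ alone. Let $\Rand$ be the infimum of the expected competitive ratio over uniform mixtures of finitely many members of $\mathcal D$, with repetitions allowed.

\begin{theorem}\label{thm:strong}
With $n$ strong predictions, the optimal average ratio is at least $\max(\Rand,D_0,D_1)$, and it converges to this value as $n\to\infty$.
\end{theorem}

The algorithm only counts the votes. It follows a clear majority, and otherwise it uses the count as a random seed.

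\begin{proof}
The fair law gives the lower bound $\Rand$, and the perfect law gives $D_0$ and $D_1$.

Fix $R>\max(\Rand,D_0,D_1)$. Choose $A_0,\dots,A_{m-1}\in\mathcal D$ whose uniform mixture has ratio at most $R$, and $B_v\in\mathcal D$ with ratio at most $R$ on class $v$. Let $M$ bound the competitive ratios of these $m+2$ algorithms. Put $N=\sum_i z_i$ and $h=\lceil\sqrt{n\ln n}\rceil$. Run $B_0$ if $N<n/2-h$, run $B_1$ if $N>n/2+h$, and run $A_{N\bmod m}$ otherwise.

By symmetry, consider an instance of class $0$. The strong assumption says that the probability of a vector $z$ cannot decrease when a $1$ is replaced by a $0$. Deleting a uniformly chosen $1$ from a uniform vector of weight $j+1$ gives a uniform vector of weight $j$. Hence $\Pr(N=j)/\binom nj$ is nonincreasing in $j$. The law of $N$ is therefore a mixture, over $k$, of the law $\mathrm{Bin}(n,1/2)$ conditioned to be at most $k$. It suffices to treat one such law $q$.

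If $k<n/2-h$, we always run $B_0$. Otherwise, $q$ is unimodal with maximum $\varepsilon=q_{j^*}$ at $j^*=\min(k,\lfloor n/2\rfloor)\ge n/2-h$. For $j^*-h\le j<j^*$ we have $q_j/q_{j+1}=(j+1)/(n-j)\ge1-8h/n$. For large $n$, this gives
\[
1\ge\varepsilon\sum_{i=0}^h\Big(1-\frac{8h}n\Big)^i\ge\frac{\varepsilon n}{8h}\big(1-e^{-8h^2/n}\big),
\qquad\text{so}\qquad \varepsilon\le\frac{16h}{n}.
\]
Restrict $q$ to the window $|j-n/2|\le h$ and extend it by zero. The absolute differences of consecutive terms sum to at most $2\varepsilon$. Thus the masses of any two residue classes modulo $m$ differ by at most $2\varepsilon$. Apart from a mass of at most $2m\varepsilon$, the window therefore runs the uniform mixture of the $A_i$. Finally, $B_1$ is run with probability at most $e^{-2h^2/n}\le n^{-2}$, by Hoeffding's inequality and because the conditioning only reduces the upper tail. The expected ratio is at most $R+M(2m\varepsilon+n^{-2})$, which tends to $R$.
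\end{proof}

\subsection{Line search and ski-rental}

In line search, a target is hidden at a point $x$ with $|x|\ge1$, and the ratio compares the distance traveled with $|x|$. The best deterministic ratio is $9$ \cite{BN}. The best randomized ratio is $\min_{\gamma>1}\big(1+\frac{1+\gamma}{\ln\gamma}\big)\approx4.591$. It is attained with a random first direction and turn points $\gamma^{i+U}$, $i\ge0$, where $U$ is uniform on $[0,1]$ \cite{BN,KRT}.

\begin{corollary}
With $n$ strong predictions of the sign of $x$, the optimal average ratio of deterministic line search tends to the randomized optimum $\approx4.591$.
\end{corollary}

\begin{proof}
Let $\mathcal D$ contain all strategies of finite ratio; the fair law rules out using any other. Rounding $U$ up to a multiple of $1/m$ multiplies the cost by at most $\gamma^{1/m}$, so $\Rand$ is the randomized optimum. The turn points $10,1,100,10,1000,100,\dots$ give a finite ratio, and a ratio at most $31/9<4$ on the side visited first. Hence $D_0,D_1<\Rand$.
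\end{proof}

For ski-rental, we will repeatedly round buying times upward. Checking the cases $x<t$, $t\le x<t'$ and $x\ge t'$ shows that
\begin{equation}\label{eq:round}
c(t',x)\le(1+\delta)\,c(t,x)\qquad\text{whenever } t\le t'\le\min(t+\delta,1).
\end{equation}

\begin{corollary}\label{cor:strong}
For ski-rental, $R_n^{\mathrm{str}}\to1+\astr$, where $\astr=1/\big((1+\lambda)e^{1-\lambda}-1\big)$.
\end{corollary}

This value is the randomized optimum under a sure bound $1+1/\lambda$ on the ratio, due to Dinitz et al.\ \cite{DIL}. We recall its derivation because we use it again later.

\begin{proof}
Let $\mathcal D$ be the set of positive finite buying times in $[\lambda,1/\lambda]$. Truncating a random buying time $T$ at $1$ does not increase its competitive ratio. If $T\in[\lambda,1]$ has distribution function $F$, its ratio is at most $1+a$ exactly when
\begin{equation}\label{eq:rand}
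\E[T]\le a\qquad\text{and}\qquad F(x)-\int_\lambda^xF\le ax\quad\text{for }x\in[\lambda,1).
\end{equation}
The function $F_a(x)=a((1+\lambda)e^{x-\lambda}-1)$ meets the second condition with equality, so $F\le F_a$ by Gr\"onwall's inequality. Then $a\ge1-\int_\lambda^1F_a=1-F_a(1)+a$, which means $a\ge\astr$. Equality is attained by $F=F_{\astr}$. By \eqref{eq:round}, we can move this law to finitely many positive times and then make its probabilities rational, at arbitrarily small loss. Thus $\Rand=1+\astr$. Also $D_0=1$ and $D_1=1+\lambda\le\Rand$.
\end{proof}

\section{Optimal Algorithm for Sequential Predictions}

From now on we consider ski-rental. A \emph{survival curve} is a nonincreasing function $G:(-\infty,1)\to[0,1]$ that equals $1$ on $(-\infty,\lambda)$. For $a\in[0,1]$, define
\[
(\Phi_aG)(x)=\int_{(1+a)x-1}^{x}G(s)\,ds\quad\text{for }x\in[\lambda,1),\qquad(\Phi_aG)(x)=1\quad\text{for }x<\lambda.
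\]
The optimal ratio is described by the fixed point of this operator.

\begin{lemma}\label{lem:curve}
There is a unique survival curve $G_a$ with $G_a=\Phi_aG_a$. It is positive, and continuous on $[\lambda,1)$. Every survival curve with $G\ge\Phi_aG$ satisfies $G\ge G_a$. The function $a\mapsto\int_0^1G_a-a$ is strictly decreasing and has a zero $\aseq\in(0,1)$.
\end{lemma}

\begin{proof}
For $x\ge\lambda$, $(\Phi_aG)(x)$ is $1-ax$ times the mean of $G$ over an interval whose endpoints both increase with $x$. So $\Phi_a$ maps survival curves to survival curves, and it preserves their order. Since $|\Phi_aG-\Phi_a\tilde G|(x)\le\int_\lambda^x|G-\tilde G|$, its $k$-th iterate contracts uniform distances by a factor $1/k!$. The iterates therefore converge from any start to a unique fixed point, which also proves the comparison claim.

Continuity follows from the equation. Suppose that $x_0=\inf\{x:G_a(x)=0\}<1$. For $x$ slightly above $x_0$, the interval of integration reaches to the left of $x_0$, so $G_a(x)>0$. This is a contradiction.

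Finally, $\Phi_aG$ is nonincreasing in $a$, and $|\Phi_aG-\Phi_{a'}G|\le|a-a'|$. Hence $G_a$ is nonincreasing in $a$, and $|G_a-G_{a'}|\le e|a-a'|$ by Gr\"onwall's inequality. We conclude from $G_0\equiv1$ and $G_1(x)\le1-x$ on $[\lambda,1)$.
\end{proof}

\begin{theorem}\label{thm:seq}
For every $n$ we have $R_n^{\mathrm{seq}}\ge1+\aseq$, and $R_n^{\mathrm{seq}}\le1+\aseq+O(\log n/n)$. If $\lambda>0$ and $n$ is large enough, the upper bound is achieved with consistency $1+\lambda$.
\end{theorem}

The lower bound holds even if all predictions are available at time $0$, whereas the matching algorithm reads them gradually during the season. We evaluate the constant before proving the two bounds.

\begin{corollary}\label{cor:seq}
For $\lambda=0$, $\aseq$ is the zero in $(0.591,0.592)$ of
\[
\varphi(a)=e^a+a^2-(e-1)a-(1+a)^2\big(e^{a/(1+a)}-1\big).
\]
\end{corollary}

\begin{proof}
Put $R=1+a$ and assume $a\le0.6$, so that $Rx-1\le1/R$ on $[0,1)$. The fixed-point equation gives $G_a(0)=1$ and $G_a'(x)=G_a(x)-RG_a(Rx-1)$. Solving on two successive intervals,
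\[
G_a(x)=\begin{cases}R-ae^x,&0\le x\le1/R,\\ R^2+Re^{Rx-1}-ae^x-R^2e^{x-1/R},&1/R\le x<1.\end{cases}
\]
Integration yields $\int_0^1G_a-a=\varphi(a)$. We have $\varphi(0.591)>0.0008$ and $\varphi(0.592)<-0.0007$.
\end{proof}

\subsection{Limits of deterministic algorithms}

We first reduce to functions of the bits $z$. This step is valid in all four models.

\begin{lemma}\label{lem:reduce}
Suppose that a deterministic algorithm has robustness at most $1+1/\lambda$ and average ratio at most $1+a\le2$. Then there is $f:\{0,1\}^n\to[\lambda,1]$, with $f(0,\dots,0)=1$, such that
\begin{itemize}
\item $\E[f(z)]\le a$ for every law of $z$ allowed in a long season;
\item $\E[c(f(z),x)]\le(1+a)x$ for every $x\in[0,1)$ and every law of $z$ allowed in a short season.
\end{itemize}
\end{lemma}

\begin{proof}
Let $t(z)$ be the buying time when $y_i=z_i+1/2$, and put $f=\min(t,1)$. Robustness gives $t\ge\lambda$. Letting $x\to\infty$ gives the first bound. The second holds for $x>0$ because truncation does not change the cost of a short season. The fair law with $x\to0$ shows that $f>0$, which covers $x=0$. If $f(0,\dots,0)<1$, the perfect law with $x=f(0,\dots,0)$ gives the ratio $1+1/x>2$.
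\end{proof}

For $x<1$, let $C_f(x)$ be the maximum of $\E[c(f(z),x)]$ over the sequential laws for a short season. The maximizing law depends on $x$, so \eqref{eq:rand} does not capture the power of the adversary. The next lemma combines all these laws into one curve.

\begin{lemma}\label{lem:invariant}
Let $f:\{0,1\}^n\to[\lambda,1]$ and let $u$ be uniform on $\{0,1\}^n$. There is a survival curve $G$ with $\int_0^1G\le\E[f(u)]$ and
\[
G(x)\ge\int_{C_f(x)-1}^{x}G(s)\,ds\qquad\text{for all }x\in[\lambda,1).
\]
\end{lemma}

\begin{proof}
Note that $C_f(x)-1\le x$. We use induction on $n$. For $n=0$, $f$ is a constant $t$, and we take $G(s)=\ind_{s<t}$. Both sides of the inequality equal $1$ if $x<t$, and both equal $0$ otherwise.

For $n\ge1$, let $C^0,G^0$ and $C^1,G^1$ belong to the restrictions of $f$ to $z_1=0$ and $z_1=1$. The adversary chooses $\Pr(z_1=1)\in[0,1/2]$, and then any sequential law for the other bits. Thus
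\[
C_f=\tfrac12\big(C^0+\max(C^0,C^1)\big).
\]
Set $L=\min(G^0,G^1)$ and $G=(G^0+L)/2$. As $G\le(G^0+G^1)/2$, we have $\int_0^1G\le\E[f(u)]$.

Fix $x$. Put $\tau_0=C^0(x)-1$ and $\tau_1=\max(C^0(x),C^1(x))-1$, so that $\tau=C_f(x)-1$ is the midpoint of $[\tau_0,\tau_1]$. By induction, $G^0(x)\ge\int_{\tau_0}^xG^0$. Also by induction, both $G^0(x)$ and $G^1(x)$ are at least $\int_{\tau_1}^xL$, and hence so is $L(x)$. Therefore
\[
2G(x)\ge\int_{\tau_0}^xG^0+\int_{\tau_1}^xL
=2\int_\tau^xG+\Big(\int_{\tau_0}^{\tau}G^0-\int_\tau^{\tau_1}L\Big).
\]
The last two intervals have the same length. On the first, $G^0\ge G^0(\tau)$. On the second, $L\le G^0(\tau)$. So the term in parentheses is nonnegative.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:seq}]
Given an algorithm of average ratio at most $1+a\le2$, take $f$ from Lemma \ref{lem:reduce} and $G$ from Lemma \ref{lem:invariant}. Since $C_f(x)\le(1+a)x$, we have $G\ge\Phi_aG$, and so $G\ge G_a$. Then $a\ge\E[f(u)]\ge\int_0^1G_a$, which implies $a\ge\aseq$.
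\end{proof}

\subsection{Optimality via alarms}

Let $G$ be a positive survival curve, continuous on $[\lambda,1)$, and let $m\ge2$. Define
\[
\delta=\frac{1-\lambda}m,\qquad t_j=\lambda+j\delta,\qquad p_j=1-\frac{G(t_j)}{G(t_{j-1})}\quad(0\le j<m),\qquad k=\lceil2\log_2m\rceil.
\]
Here $G(t_{-1})=1$. Algorithm \ref{alg:alarm} gives each time $t_j$ its own block of $k$ predictions, which can ring an alarm.

\begin{algorithm}[h]
\caption{$\mathsf{Alarm}(G,m)$, using $mk$ predictions}\label{alg:alarm}
\For{$j=0,\dots,m-1$}{
read the bits $z_i$ of block $j$ as a binary integer $N_j\in\{0,\dots,2^k-1\}$\;
\lIf{$N_j\ge2^k(1-p_j)$ \textnormal{(alarm $j$ rings)}}{buy at time $t_j$ and stop}
}
buy at time $1$\;
\end{algorithm}

The buying time lies in $[\lambda,1]$, so the robustness is at most $1+1/\lambda$. If all $z_i$ are $0$, no alarm rings. If all are $1$ and $2^kp_0\ge1$, alarm $0$ rings. Hence the consistency is $1+\lambda$ whenever $2^kp_0\ge1$.

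\begin{lemma}\label{lem:alarm}
Assume semi-random predictions. In a long season, the expected cost of $\mathsf{Alarm}(G,m)$ is at most $1+\int_0^1G+2/m$. In a short season, the times whose alarms ring are contained, under a suitable coupling, in a set $\Lambda$ that includes each $t_j$ independently with probability $p_j$.
\end{lemma}

\begin{proof}
Each alarm is an increasing event in $z$. For uniform bits, the alarms are independent, with probabilities $\lfloor2^kp_j\rfloor/2^k\in[p_j-m^{-2},p_j]$. In a short season $z$ lies below a uniform vector, which proves the second claim. In a long season $z$ lies above one, so the expected buying time is at most
\[
\lambda+\delta\sum_{j=0}^{m-1}\Big(G(t_j)+\frac1m\Big)\le\int_0^1G+\frac2m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:seq}]
Run $\mathsf{Alarm}(G,m)$ with $a=\aseq$ and $G=G_a$, taking $m=\Theta(n/\log n)$ with $mk\le n$. Since $p_0=a\lambda$, the consistency claim holds. Lemma \ref{lem:alarm} bounds the ratio in long seasons by $1+a+2/m$, and the ratio is $1$ if $x<\lambda$.

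Fix $x\in[\lambda,1)$, and let $t_J$ be the last grid point not exceeding $x$. Given the earlier blocks, block $j$ is still sequential, so its alarm rings with probability at most $p_j$. The expected cost is thus at most $V_0$, where $V_{J+1}=x$ and
\[
V_j=\max\big(V_{j+1},\ p_j(1+t_j)+(1-p_j)V_{j+1}\big).
\]
Define also $W_{J+1}=x$ and $W_j=p_j(1+t_j)+(1-p_j)W_{j+1}$. The sequence $V_j$ is nonincreasing in $j$, while $1+t_j$ is increasing. So the indices with $V_{j+1}<1+t_j$ form a final segment of $\{0,\dots,J\}$. It follows that $V_0=W_j$ for some $0\le j\le J+1$. In words, the adversary silences the first $j$ alarms and leaves the others alone.

Let $T\in[\lambda,1]$ satisfy $\Pr(T>s)=G(s)$ for $s<1$, and let $\hat T$ be $T$ rounded up to the grid. With $\sigma=t_{j-1}\le x$, inequality \eqref{eq:round} gives
\[
W_j=\E[c(\hat T,x)\mid T>\sigma]\le(1+\delta)\,\E[c(T,x)\mid T>\sigma].
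\]
Put $\tau=(1+a)x-1$, so that $x-\tau=1-ax$. Then
\begin{align*}
\E\big[(c(T,x)-(1+a)x)\ind_{T>\sigma}\big]
&=\E[(T-\tau)\ind_{\sigma<T\le x}]-axG(x)\\
&\le\E[(T-\tau)\ind_{\tau<T\le x}]-axG(x)\\
&=\int_\tau^x\big(G(s)-G(x)\big)\,ds-axG(x)=(\Phi_aG)(x)-G(x)=0.
\end{align*}
The ratio is therefore at most $(1+\delta)(1+a)\le1+a+2/m$.
\end{proof}

\paragraph{Predictions better than a coin.}
For $\lambda>0$, the algorithm can also exploit an unknown accuracy $Q>1/2$. With $N$ and $h$ as in the proof of Theorem \ref{thm:strong}, override the alarms by buying at $\lambda$ if $N>n/2+h$, and at $1$ if $N<n/2-h$. The override that agrees with the season never increases the cost. With semi-random predictions, the other has probability at most $n^{-2}$. So the average ratio grows by at most $(1+1/\lambda)/n^2$. If $w$ dominates independent Bernoulli$(Q)$ bits for a fixed $Q>1/2$, the correct override occurs with probability tending to $1$. The worst expected ratio then tends to $1+\lambda$, which robustness makes optimal.

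\subsection{Closing the gap via medians}

Sequential predictions are only assumed accurate about the threshold $1$. The loss disappears if they are equally accurate about every threshold.

\begin{proposition}
Suppose that $\Pr(y_i\ge x\mid y_1,\dots,y_{i-1})$ and $\Pr(y_i\le x\mid y_1,\dots,y_{i-1})$ are both at least $1/2$ for all $i$. For any list of $2^n$ times in $[\lambda,1]$, there is a deterministic algorithm that buys at a listed time and whose expected cost, for every $x$, is at most that of a uniform choice from the list. In particular, its ratio can approach $1+\astr$.
\end{proposition}

\begin{proof}
At step $i$, split the remaining list into its early and late halves. Let $\Delta(x)$ be the mean cost of the late half minus that of the early half, and let $\sigma$ be the largest early time. For $x<\sigma$ we have $\Delta(x)\le0$. For $x\ge\sigma$, the cost of the early half is constant, so $\Delta$ is nondecreasing. Hence the set $\{\Delta>0\}$ is closed upward. Keep the early half exactly when $\Delta(y_i)>0$. This selects a half that is cheapest for $x$ with conditional probability at least $1/2$. The mean cost of the remaining list is therefore a supermartingale, and one time remains after $n$ steps.
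\end{proof}

\section{Optimal Algorithm for Semi-Random Predictions}

A semi-random adversary sees all the coins before deciding which errors to correct. The alarm algorithm remains optimal, with a different curve. For $a\in(0,1]$, let $H_a$ be the survival curve given on $[\lambda,1)$ by
\[
H_a(x)=\frac{1+a}{1+a(1+\lambda)(1-a\lambda)^{1/a}(1-ax)^{-1-1/a}}.
\]

\begin{lemma}\label{lem:H}
Every positive survival curve $G$ satisfying
\begin{equation}\label{eq:H}
\int_{x-1}^x\Big(1-\frac{G(x)}{G(s)}\Big)ds\le ax\qquad\text{for all }x\in[\lambda,1)
\end{equation}
has $G\ge H_a$, and $H_a$ satisfies \eqref{eq:H} with equality. The function $a\mapsto\int_0^1H_a-a$ is strictly decreasing and has a zero $\asemi\in(0,1)$.
\end{lemma}

\begin{proof}
Let $I(x)=\int_{x-1}^x1/G=1+\int_\lambda^x(1/G-1)$. Condition \eqref{eq:H} reads $G(x)I(x)\ge1-ax$. Hence $I(\lambda)=1$, and $I'\le I/(1-ax)-1$ almost everywhere. The corresponding differential equation has the solution
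\[
I_a(x)=\frac1{1+a}\bigg(1-ax+a(1+\lambda)\Big(\frac{1-a\lambda}{1-ax}\Big)^{1/a}\bigg).
\]
By Gr\"onwall's inequality $I\le I_a$, so $G\ge(1-ax)/I_a=H_a$. For $G=H_a$ we have $1/G-1=I_a'$, so $I=I_a$ and equality holds.

If $a\le a'$, then $H_a$ satisfies \eqref{eq:H} with $a'$ in place of $a$, so $H_a\ge H_{a'}$. Moreover, $\int_0^1H_a$ is continuous in $a$, tends to $1$ as $a\to0$, and is less than $1$ at $a=1$.
\end{proof}

\begin{theorem}\label{thm:semi}
For every $n$ we have $R_n^{\mathrm{semi}}\ge1+\asemi$, and $R_n^{\mathrm{semi}}\le1+\asemi+O(\log n/n)$. If $\lambda>0$ and $n$ is large enough, the upper bound is achieved with consistency $1+\lambda$.
\end{theorem}

We use Harris' inequality \cite{Har}: under the uniform law on $\{0,1\}^n$, two decreasing events $A,B$ satisfy $\Pr(A\cap B)\ge\Pr(A)\Pr(B)$. Events that depend on disjoint blocks give equality, which explains why separate alarms are optimal.

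\begin{proof}
For $x<1$ and a finite nonempty set $S\subset[0,1]$, the most expensive time in $S$ is the last one not exceeding $x$, if there is one. Thus
\begin{equation}\label{eq:max}
\max_{t\in S}c(t,x)=x+\int_{x-1}^x\ind_{S\cap(s,x]\ne\emptyset}\,ds.
\end{equation}

\noindent\textbf{Lower bound.}
Given an algorithm of average ratio at most $1+a\le2$, with $a>0$, take $f$ from Lemma \ref{lem:reduce}. For a uniform $u$, define
\[
S(u)=\{f(z):z\le u\},\qquad G(s)=\Pr(\min S(u)>s).
\]
This is a survival curve, and $G\ge2^{-n}$ because $S(0,\dots,0)=\{1\}$. The set $S(u)$ grows with $u$. So for $s<x$, the events $\{\min S(u)>s\}$ and $\{S(u)\cap(s,x]=\emptyset\}$ are decreasing, and their intersection is $\{\min S(u)>x\}$. Harris' inequality gives
\[
\Pr\big(S(u)\cap(s,x]=\emptyset\big)\le G(x)/G(s).
\]
Given a short season $x$, let the adversary choose $z\le u$ to maximize $c(f(z),x)$. This is semi-random, since $w=1-z\ge1-u$. Taking expectations in \eqref{eq:max} shows that $G$ satisfies \eqref{eq:H}. Therefore
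\[
a\ge\E[f(u)]\ge\E[\min S(u)]=\int_0^1G\ge\int_0^1H_a,
\]
and so $a\ge\asemi$.

\medskip\noindent\textbf{Upper bound.}
Run $\mathsf{Alarm}(G,m)$ with $a=\asemi$, $G=H_a$, and $m$ as before. Again $p_0=a\lambda$, and Lemma \ref{lem:alarm} handles long seasons. Fix $x\in[\lambda,1)$. The buying time belongs to $\Lambda\cup\{1\}$, and for $s<x$ a telescoping product gives
\[
\Pr(\Lambda\cap(s,x]=\emptyset)=\prod_{j\ge0:\ s<t_j\le x}(1-p_j)\ge\frac{G(x)}{G(s-\delta)}.
\]
By \eqref{eq:max} and \eqref{eq:H}, the expected cost is at most
\[
x+\int_{x-1-\delta}^{x-\delta}\Big(1-\frac{G(x)}{G(s)}\Big)ds\le(1+a)x+\delta(1-G(x)).
\]
Restricting the integral in \eqref{eq:H} to $s<0$ gives $(1-x)(1-G(x))\le ax$, so $1-G(x)\le(1+a)x$. The ratio is at most $(1+a)(1+\delta)\le1+a+2/m$.
\end{proof}

\subsection{Separation of the four models}

Under arbitrary correlation, additional predictions do not help.

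\begin{proposition}\label{prop:mar}
For $\lambda=0$ and every $n\ge1$, $R_n^{\mathrm{mar}}=(5+\sqrt5)/4$.
\end{proposition}

\begin{proof}
By \cite[Corollary 4.2.1]{BP25}, this ratio is achieved by buying at time $(\sqrt5-1)/2$ if $z_1=1$, and at time $1$ otherwise. Conversely, apply Lemma \ref{lem:reduce} with $a<1$, let $t=f(1,\dots,1)$, and let all $z_i$ be copies of one fair bit. The long season gives $(1+t)/2\le a$, so $t<1$. The short season $x=t$ then gives $1/2\le at$. Hence $2a(2a-1)\ge1$, that is, $a\ge(1+\sqrt5)/4$.
\end{proof}

\begin{proposition}\label{prop:strict}
For every $\lambda\in[0,1)$, we have $\astr<\aseq<\asemi$. For $\lambda=0$, also $1+\asemi\le5/3<R_n^{\mathrm{mar}}$.
\end{proposition}

\begin{proof}
First let $a=\aseq$, $F=1-G_a$ and $\tau=(1+a)x-1$. Then $G_a(x)=\int_\tau^xG_a\ge\int_0^xG_a-\tau$, which rearranges to $F(x)-\int_\lambda^xF\le ax$. The inequality is strict when $\tau>\lambda$, because $G_a(s)\le1-as<1$ for $s>\lambda$. This happens for $x$ near $1$, since $a=\int_0^1G_a>\lambda$. So $F\le F_a$, strictly near $1$. It follows that $a=1-\int_\lambda^1F>1-F_a(1)+a$, which gives $a>\astr$.

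Next let $a=\asemi$ and $H=H_a$. For $x\in[\lambda,1)$, put $r(s)=x-\int_s^x\frac{H(x)}{H(v)}\,dv$. Then $r(s)\ge s$, and equality in \eqref{eq:H} gives $r(x-1)=(1+a)x-1$. Changing variables,
\[
(\Phi_aH)(x)=H(x)\int_{x-1}^x\frac{H(r(s))}{H(s)}\,ds\le H(x).
\]
The inequality is strict for $x>\lambda$, as $H$ is strictly decreasing on $[\lambda,1)$. By Lemma \ref{lem:curve}, $H\ge G_a$, and so $H>\Phi_aH\ge G_a$ on $(\lambda,1)$. Thus $a>\int_0^1G_a$, which gives $a>\aseq$.

Finally, for $\lambda=0$ the curve $1-ax$ satisfies \eqref{eq:H}. Hence $\asemi\le1-\asemi/2$.
\end{proof}

\section{Smoothness and Average-Case Performance}

Let $\lambda\in(0,1)$ and $\rho\in(0,1]$, and put $\kappa=1+\lambda/\rho$ and $\beta=1+\rho(1/\lambda-1)$. Consider the guarantee
\begin{equation}\label{eq:smooth}
\frac{\ALG(x,y)}{\min(x,1)}\le\min\Big(1+\frac1\lambda,\ 1+\lambda+\frac{\kappa\,\eta}{\min(x,1)}\Big)\quad\text{for all }x,y,\qquad\eta=\max_i|x-y_i|.
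\end{equation}
It asks for Pareto-optimal consistency and robustness, with smoothness factor $\kappa$. For $n=1$, it is met by the algorithm that buys at $\lambda$ if $y_1\ge1$ and at $\beta$ otherwise \cite[Theorem 4.1]{BP25}.

\begin{theorem}\label{thm:smooth}
In each of the strong, sequential and semi-random models, every deterministic algorithm satisfying \eqref{eq:smooth} has average ratio at least
\[
1+\frac{\beta}{1-\lambda^2+\beta\lambda}.
\]
For large $n$, some such algorithm comes within $\beta2^{-n}$ of this value.
\end{theorem}

The reason is that smoothness leaves essentially two choices, buying at $\lambda$ or waiting until $\beta$, when the predictions are close to $1$. Their randomness can then only tune the bias of a single coin.

\begin{proof}
Let $p^*=\beta\lambda/(1-\lambda^2+\beta\lambda)\in(0,1)$. The increasing function $1+p/\lambda$ and the decreasing function $1+p\lambda+(1-p)\beta$ meet at $p=p^*$, where both equal the claimed value.

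\medskip\noindent\textbf{Lower bound.}
Take a small $\varepsilon>0$ and $y\in\{1-\varepsilon,1\}^n$. By robustness, the buying time $t$ lies in $[\lambda,1/\lambda]$. If $t\le1$, applying \eqref{eq:smooth} at $x=1$ gives $t\le\lambda+\kappa\varepsilon$. If $t>1$, applying it at $x=t$ gives $t\le\lambda+\kappa(t-1+\varepsilon)$, that is, $t\ge\beta-\kappa\varepsilon/(\kappa-1)$.

Now draw $y$ uniformly from $\{1-\varepsilon,1\}^n$, which is fair for every $x$, and let $p=\Pr(t\le1)$. At $x=\lambda+\kappa\varepsilon$, the expected ratio is at least $1+p/\lambda-O(\varepsilon)$. At $x=1/\lambda$, it is at least $1+p\lambda+(1-p)\beta-O(\varepsilon)$. Take the larger of the two and let $\varepsilon\to0$.

\medskip\noindent\textbf{Upper bound.}
Assume $2^np^*\ge1$ and read $z$ as one binary integer. Buy at $\lambda$ if this integer is at least $2^n(1-p^*)$, and at $\beta$ otherwise. Buying at $\lambda$ implies that some $z_i$ is $1$, and buying at $\beta$ implies that some $z_i$ is $0$. So the decision agrees with the one-prediction algorithm above on some $y_i$, and \eqref{eq:smooth} holds.

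With semi-random predictions, the early time is chosen with probability at most $p^*$ in a short season, and at least $p^*-2^{-n}$ in a long one. The expected ratios are at most $1+p^*/\lambda$ and $1+p^*\lambda+(1-p^*)\beta+\beta2^{-n}$, respectively.
\end{proof}

\paragraph{A jump in the tradeoff.}
The value in Theorem \ref{thm:smooth} increases with $\beta$. As $\kappa\to\infty$, it decreases only to $1+1/(1+\lambda-\lambda^2)\ge9/5$. Hence a Pareto-optimal algorithm with average ratio below $9/5$ has no finite smoothness factor at all.

\section{Numerical Values}

Table \ref{tab:values} evaluates the limits for $\lambda=0$, and for $\lambda=1/2$, the setting of the experiments in \cite{BP25}. Integrals were evaluated in closed form or by Simpson's rule. The strict separations above do not depend on these approximations.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & strong & sequential & semi-random\\
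\midrule
$\lambda=0$ (robustness unconstrained) & 1.582 & 1.592 & 1.611\\
$\lambda=1/2$ (consistency $3/2$, robustness $3$) & 1.679 & 1.682 & 1.695\\
$\lambda=1/2$, smoothness factor $\kappa\to\infty$ & 1.800 & 1.800 & 1.800\\
$\lambda=1/2$, smoothness factor $\kappa=3/2$ & 2.143 & 2.143 & 2.143\\
\bottomrule
\end{tabular}
\caption{Optimal average ratios of deterministic algorithms as $n\to\infty$.}\label{tab:values}
\end{table}

For these four rows, the one-prediction bounds of \cite{BP25} are $1.809$, $2$, $2$ and $2.25$. At $\lambda=0$, sequential predictions close more than $97\%$ of the gap between $2$ and $e/(e-1)$. We do not know whether the rate $O(\log n/n)$ is optimal, nor the exact ratios for line search with sequential or semi-random predictions.

\end{document}
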